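# The Limits of Model-Free Extrapolation in Fairness-Aware Kidney Exchange

Claude

*Autonomous unpublished manuscript*

## Abstract

A kidney paired donation (KPD) program would like to know in advance how many patients it will match and what a fairness constraint will cost. Zhang, Dai and Li predict selection probabilities by subsampling, which requires at least as many observed pairs as the future pool will contain. We ask whether fewer can suffice when the population is arbitrary and may depend on the pool size $N$.

For every fixed cycle cap $L\ge3$, the answer is no. Given $(1-\delta)N$ independent pairs, every predictor of the match rate, the fair match rate or the price of fairness errs by at least $c_L\delta^2/\log^4(2/\delta)$ on some population, with probability at least $1/2-o(1)$. For a fixed pool revealed in random order, the best worst-case error for the match rate is of exact order $\delta$. The proof shows that exchange among independently sampled pairs can simulate the decoding of a linear code.

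Conversely, integrality is the only obstacle. With bounded utilities, any fixed positive fraction of a large pool predicts the linear relaxation for every fixed cap, and the exact problem for two-way exchange. This includes fairness constraints whose tolerances and subgroup shares are bounded away from zero. All results are asymptotic and worst-case.

## 1. Introduction

### 1.1. Kidney paired donation programs

A KPD program pools patients whose willing donors are incompatible with them. It then arranges cycles in which each donor gives to the next patient. Logistics cap the cycle length, usually at three. Three-way cycles add many transplants to those available from swaps (Roth et al., 2007), and they make the optimization NP-hard (Abraham et al., 2007).

The largest exchange plan may serve patients unequally, which motivates fairness constraints and lotteries over plans (Dickerson et al., 2014; Chang et al., 2026). Zhang, Dai and Li (2025) require protected groups to be selected at nearly equal rates within each sensitization level. They bound the resulting relative loss, the *price of fairness*, in a random graph model with finitely many types.

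### 1.2. Prediction in KPD programs

Zhang et al. (2025, Section 3.3) also pose a statistical problem: predict selection probabilities before the pool has filled. Their method completes the $N_1$ current pairs to a pool of size $N$ by subsampling $N_0$ historical pairs. It needs no population model, but it assumes $N<N_0+N_1$.

Many decisions, such as merging registries, concern pools larger than any on record, and returns to scale are central to them (Agarwal et al., 2019). With a fixed finite set of types, extrapolation is easy, because a linear program in the type frequencies governs large pools. However, a highly sensitized patient may have only a few compatible donors in the whole pool (Ashlagi et al., 2012). This regime is represented by populations that vary with $N$.

We therefore ask for guarantees that are uniform over populations. Can the efficiency and fairness of a pool be predicted from fewer pairs than it will contain?

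### 1.3. Extrapolation in general statistical problems

There is reason to hope so. The number of species in a larger sample can be predicted without a model (Good and Toulmin, 1956), even when that sample is larger by a logarithmic factor (Orlitsky et al., 2016). Klusowski and Wu (2020) estimate the number of components of a chordal graph from a small induced subgraph.

In bounded-degree graphs, matchings and packing programs can be approximated locally (Kuhn et al., 2006; Nguyen and Onak, 2008). Bhattacharya et al. (2023) estimate the matching number of any graph in subquadratic time. Their algorithm adaptively reads entire adjacency rows, which a program cannot do for pairs that have not arrived.

On the negative side, Bogdanov et al. (2002) use parity constraints to prove linear query lower bounds for bounded-degree graphs. Such reductions need each gadget vertex to occur exactly once. Under independent sampling, a rare type is missing or duplicated with probability at least about $1-1/e$. Making the types common instead brings the problem close to its linear relaxation. Worst-case reductions therefore do not carry over directly to sampled pools.

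### 1.4. Our contributions

Our main result is that the sample size assumed by Zhang et al. cannot be reduced by any fixed percentage once three-way cycles are allowed. For every fixed cap $L\ge3$, no predictor based on $(1-\delta)N$ independent pairs is uniformly consistent (Proposition 2). This holds with unit utilities and a known compatibility rule, so that only the type frequencies are unknown. For a fixed pool revealed in random order, ignoring the unseen pairs is an order-optimal way to predict total utility in the worst case (Proposition 3).

The main tool is a simulation result (Proposition 1). It uses common types, whose exact counts matter only through divisibility. The few pairs left unmatched then solve a decoding problem.

We also locate the obstacle. With bounded utilities, the linear relaxation is predictable from any fixed positive fraction of a large pool, for every fixed $L$. For $L=2$, so is the integer problem (Proposition 4). Among fixed cycle caps, uniformly consistent extrapolation of total utility is thus possible exactly when $L=2$.

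## 2. Review of KPD programs in a prediction framework

### 2.1. KPD program with fairness constraint

A pool is a directed graph on a set $V$ of $N$ pairs, with edge utilities in $[0,1]$. Let $\mathcal C$ be its cycles of length at most $L$, and let $u(c)$ be the total utility of the edges of $c$. A *plan* is a set of disjoint cycles. A lottery over plans selects $c$ with some probability $x_c$, and selects pair $v$ with probability $\pi_v=\sum_{c\ni v}x_c$.

A binary protected feature and $M$ sensitization levels divide $V$ into subgroups $V_{ij}$. The fairness constraint of Zhang et al. is
$$
\Big|\,|V_{0j}|^{-1}\sum_{v\in V_{0j}}\pi_v-|V_{1j}|^{-1}\sum_{v\in V_{1j}}\pi_v\Big|\le l_j,\qquad 1\le j\le M. \tag{1}
$$
Let $U$ be the maximum of $N^{-1}\sum_cx_cu(c)$ over lotteries, and let $F$ be the maximum subject to (1). The price of fairness is $\mathrm{PoF}=1-F/U$. With unit utilities, $U$ is the match rate, and $F$ is the average selection probability under an optimal fair lottery.

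The *achievable region* $\mathcal R\subseteq[0,1]^{2M+1}$ consists of the vectors
$$
N^{-1}\Big(\sum_cx_cu(c),\ \big(\textstyle\sum_{v\in V_{ij}}\pi_v\big)_{i,j}\Big)
$$
produced by lotteries. The *linear relaxation* allows every $x\ge0$ with all $\pi_v\le1$. Its region and values are written $\mathcal R^*$, $U^*$, $F^*$ and $\mathrm{PoF}^*$.

### 2.2. Observation models

A predictor knows $N$ and sees the graph induced by $n$ observed pairs, with their utilities and subgroups.

**Population model.** Pairs are independent draws from an arbitrary distribution on types, which may depend on $N$. Types determine subgroups, compatibility and utilities. Some observed pairs may also belong to the pool. This is the setting of Zhang et al., with $n=N_0+N_1$.

**Fixed-pool model.** The pool is an arbitrary graph, and the observed pairs are a uniformly random subset of it.

## 3. Impossibility of extrapolation with three-way cycles

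### 3.1. Kidney exchange as a decoding problem

Fix $L\ge3$ and a prime $p$ dividing $L$. A *decoding system* consists of:

- a finite set $\mathcal K$ of *classes*;
- a list of *relations*, each a multiset of at most three classes;
- a set of *helper types* $z$, each attached to a class $\kappa(z)$.

It has *degree* $\Delta$ if each class occurs at most $\Delta$ times in relations and attachments.

Let $W$ be the quotient of $\mathbb F_p^{\mathcal K}$ in which each relation sums to zero, and let $[\kappa]$ be the image of class $\kappa$. For $\sigma\in W$ and a set $H$ of helper types, define
$$
\|\sigma\|_H=\min\big\{k:\ \sigma-[\kappa_1]-\dots-[\kappa_k]\in\operatorname{span}\{[\kappa(z)]:z\in H\}\text{ for some }\kappa_1,\dots,\kappa_k\big\}.
$$

**Proposition 1.** *There is an integer $C=C(L,\Delta)$, divisible by $L$, with the following property. Every decoding system of degree $\Delta$ has a compatibility graph on its helper types and at most $C|\mathcal K|$ further, ordinary types. Each ordinary type carries the vector $0$ or some $[\kappa]$, and each $[\kappa]$ is carried by some type.*

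*For a pool of these types, let $\sigma$ be the sum of the vectors of its ordinary pairs. Let $H$ be the set of helper types present, and let $D$ be the least number of pairs that a plan leaves unmatched.*

*(a) Every pool satisfies $D\ge\|\sigma\|_H$.*

*(b) Let $B\ge C^2$ be a multiple of $C$. Call the pool regular if each ordinary type count is within $B/C$ of $B$ and each helper type count is at most $B/C$. Every regular pool satisfies $D\le\|\sigma\|_H+L$.*

Regularity tolerates the usual $\sqrt B$ sampling noise. Divisibility obstructions are familiar from hypergraph matching (Keevash and Mycroft, 2015). Here linearly many of them encode an instance that survives sampling.

### 3.2. Lower bounds for prediction

**Proposition 2.** *Fix $L\ge3$. There is $c=c(L)>0$ such that the following holds for every fixed $\delta\in(0,1)$.*

*For each large $N$ there is a family of populations with unit utilities, one sensitization level and two protected groups of frequency $1/2$. They share a finite type set and a compatibility rule. Let $l_1\in[0,1/2]$, and let $Y$ be any of $U$, $F$ and $\mathrm{PoF}$. For every predictor $\widehat Y$ based on the types of $n\le(1-\delta)N$ observed pairs, some population in the family has*
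$$
\Pr\Big\{|\widehat Y-Y|\ge\frac{c\,\delta^2}{\log^4(2/\delta)}\Big\}\ge\frac12-o(1)\qquad\text{as }N\to\infty.
$$

Thus even the average selection probability cannot be predicted consistently. Pool-to-pool variation is not the cause, because $Y$ is concentrated under each of these populations. Nor is the predictor computationally restricted.

**Proposition 3.** *Fix $L\ge3$ and $\delta\in(0,1)$. In the fixed-pool model, the conclusion of Proposition 2 holds for a family of pools, with error $c\delta$. Conversely, if $n\ge(1-\delta)N$, then the optimal utility of the observed subgraph, divided by $N$, is always within $L\delta$ of $U$.*

## 4. Extrapolation of the relaxation and of two-way exchange

**Proposition 4.** *Fix $L\ge2$, $M$, and $q,\varepsilon>0$. In either observation model, for all sufficiently large $N$, there is a predictor based on $n\ge qN$ pairs with the following guarantees. Each holds with probability at least $1-\varepsilon$, uniformly over populations or pools.*

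*(a) It predicts $\mathcal R^*$ within Hausdorff distance $\varepsilon$ in the maximum norm.*

*(b) If the shares $|V_{ij}|/N$ and tolerances $l_j$ exceed fixed positive constants, it predicts $F^*$ within $\varepsilon$. If $U^*$ also exceeds a fixed positive constant, it predicts $\mathrm{PoF}^*$ within $\varepsilon$. The required $N$ depends on these constants.*

*(c) If $L=2$, the same statements hold for $\mathcal R$, $F$ and $\mathrm{PoF}$.*

In particular, $\mathcal R$ is predictable on any class of pools where its distance from $\mathcal R^*$ tends to zero.

The predictor maintains a sparse family of small sets of pairs. Membership in this family is decided by a rule that also applies to unseen pairs. The predictor repeats three steps a bounded number of times:

1. Use small samples to build a short list of candidate dual prices for the connected pieces of the family.
2. Estimate the value of each candidate on the entire pool, and keep the smallest.
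3. Enlarge the family using exchanges that these prices fail to cover.

Either the current estimate is nearly correct, or the enlargement joins pieces of many exchanges in a fixed optimal solution. The latter can happen only a bounded number of times.

Step 1 adapts the idea of hypergraph containers (Balogh et al., 2015; Saxton and Thomason, 2015). Step 2 combines local approximation with the polynomial method of species estimation. Step 3 follows the constraint-sampling idea of Clarkson (1995).

## 5. Discussion

With cycles of length three, a consistent forecast for a pool that exceeds the data by a fixed factor must rely on an assumption about the population. Proposition 4 shows that a negligible integrality gap is one sufficient assumption.

The results have limits. The hard populations are artificial and have $\Theta(N)$ types, and the constant $c$ is tiny. They rule out general guarantees but do not measure the error on registry data. The predictor of Proposition 4 is inefficient, and its proof gives no useful bound on the required $N$. In the population model, the exact dependence of the best error on $\delta$ remains open.

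# Supplementary material

## A. Proofs of the lower bounds

### Proof of Proposition 1

**Step 1: Recipes.** Give each class $\kappa$ a *neutral twin* with vector $0$, and order the twins arbitrarily. A *recipe* is one of the following lists of length $L$:

1. a relation, or $p$ copies of a class of $\mathcal K$, padded with the twin of its first entry;
2. one twin followed by $L-1$ copies of the next twin;
3. a helper $z$, then $i$ copies of $\kappa(z)$ and $L-1-i$ copies of its twin, for $0\le i<p$.

Each class and each twin occurs a bounded number of times in recipes. Choose $h\ge2L$ with $h/2$ above this bound.

**Step 2: The compatibility graph.** Replace each class and each twin by $Lh$ ordinary types carrying its vector, indexed by $\mathbb Z_{Lh}$. Add *internal* arcs from $i$ to $i+h-1$, $i+h$ and $i+h+1$.

Give every non-helper entry of every recipe its own type, called a *port*, with index in $\{0,\dots,\lfloor h/2\rfloor\}$. Join the entries of each recipe in a directed cycle.

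A walk of between $1$ and $L-1$ internal arcs has displacement strictly between $h/2$ and $Lh-h/2$. It can neither be closed nor join two ports. Hence a closed walk of length at most $L$ cannot mix internal arcs with recipe arcs. Each port belongs to one recipe, so such a walk is either a recipe or an internal cycle of length exactly $L$.

**Step 3: Part (a).** The vectors on an internal cycle sum to zero because $p\mid L$. So do those on a recipe of the first two kinds. On a recipe of the third kind they sum to a multiple of $[\kappa(z)]$. Modulo the helpers present, $\sigma$ is therefore the sum of the vectors of the unmatched ordinary pairs.

**Step 4: Part (b).** Take a representation
$$
\sigma=[\kappa_1]+\dots+[\kappa_k]+\sum_{z\in H}i_z[\kappa(z)],\qquad k=\|\sigma\|_H .
$$
By minimality, no class appears $p$ times among the $\kappa_j$. Set aside one pair from each $\kappa_j$. For each $z\in H$, match one pair of type $z$ by its recipe with $i=i_z$, and the others by its recipe with $i=0$. Set aside fewer than $L$ neutral pairs so that the number of remaining pairs is divisible by $L$. The remaining vectors sum to zero.

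Consider the free abelian group on classes and twins, modulo the recipes of the first two kinds and $L$ times each generator. In this quotient all twins equal one element $o$, and $Lo=0$. The elements $\kappa-o$ satisfy the relations of $W$ and are killed by $p$. So $[\kappa]\mapsto\kappa-o$ defines a homomorphism, and the remaining counts represent zero. Executing each recipe of the first two kinds fewer than $L$ times therefore makes every class and twin count divisible by $L$.

Within a class or twin, the type counts are now $B\mathbf1+d$. Here $\sum_id_i$ is divisible by $L$, and $\|d\|_\infty\le3B/C$ if $C$ is large.

Replacing $i$ by $i+1$ in the cycle $(i,i+h,\dots,i+(L-1)h)$ gives another internal cycle. Hence $d$ is an integer combination of internal cycles with coefficients bounded by $C_1\|d\|_\infty$, where $C_1=C_1(L,h)$. By symmetry, each type lies on the same number $C_2$ of internal cycles. So $B\mathbf1$ is the sum of all of them, each with coefficient $B/C_2$.

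Take $C\ge3C_1C_2$ to be a large multiple of $LC_2$. The combined coefficients are then nonnegative integers, and all remaining pairs can be matched. ∎

### Proof of Proposition 2

Steps 1–3 build a decoding system whose optimum depends on hidden bits. Steps 4–6 turn it into populations. Constants depend only on $L$.

**Step 1: A covering problem with a gap.** For every large even $m$ there is a cubic graph on $m$ vertices with girth at least $\frac12\log_2m$ (Erdős and Sachs, 1963). Let $\Omega$ have the following $10m$ elements: each vertex $i$, each $(e,i,b)$ with $i\in e$, and each $(e,b)$. Here $e$ is an edge and $b$ is a bit. Define the sets
$$
X_{i,b}=\{i\}\cup\{(e,i,1-b):e\ni i\},\qquad
Y_{e,b,b'}=\{(e,i,b),(e,j,b'),(e,b\oplus b')\}\quad(e=ij).
$$
Given bits $\beta=(\beta_e)$, let $\Omega_\beta$ omit the elements $(e,1-\beta_e)$. Let $\tau(\beta)$ be the least number of sets covering $\Omega_\beta$.

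We use two priors. Under the *balanced* prior, $\beta_e=s_i\oplus s_j$ for independent uniform bits $s_i$. The sets $X_{i,s_i}$ and $Y_{e,s_i,s_j}$ then show that $\tau(\beta)\le5m/2$.

Under the *uniform* prior, the $\beta_e$ are independent and uniform. Any cover uses at least one $X$ per vertex and one $Y$ per edge. Suppose it has $5m/2+k$ sets, and pick $s_i$ such that it contains $X_{i,s_i}$. All but $3k$ edges have only one $Y$ and only one $X$ at each end. These edges satisfy $\beta_e=s_i\oplus s_j$.

The binary entropy of $0.04$ is below $0.243$. So at most $2^m2^{0.365m}=o(2^{1.5m})$ vectors $\beta$ lie within Hamming distance $0.06m$ of a balanced vector. Under the uniform prior, it follows that
$$
\tau(\beta)\ge5m/2+m/50\quad\text{with probability }1-o(1). \tag{S1}
$$

**Step 2: Hiding the bits.** We use a form of linear secret sharing, as in span programs (Karchmer and Wigderson, 1993). Fix $r$ with $p^{-r}\le10^{-4}$, and an $S\times K$ matrix $T$ over $\mathbb F_p$, to be chosen later.

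The space $W$ has a basis vector $f(x,\ell)$ for each $x\in\Omega$ and $1\le\ell\le r$. Call each pair $(e,\ell)$ a *lock*, and give it further basis vectors $g_2,\dots,g_K$. Within a lock, write
$$
f_b=f((e,b),\ell),\qquad g_1=f_0,\qquad v=f_0+f_1,\qquad a_j=\sum_iT_{ji}g_i\quad(1\le j\le S).
$$
The lock's space is spanned by $f_0,f_1,g_2,\dots,g_K$. A set's space is spanned by the $f(x,\ell)$ with $x$ in that set.

Start with one class for each basis vector. Add a class for each gate of linear circuits that compute:

- all vectors in each set's space, working inside that space;
- all $a_j-bv$ with $b\in\mathbb F_p$ in each lock, working inside its space.

Each new class $\kappa''$ is defined by one relation, either $\kappa+\kappa'+\kappa''=0$ or $\kappa+\kappa''=0$. These gates implement addition, scalar multiplication and copying at constant cost. The degree can thus be kept bounded, and the quotient space is exactly $W$. For each lock, each *slot* $j$ and each $b\in\mathbb F_p$, attach a helper type to its own class with vector $a_j-bv$.

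Given $\beta$, choose independently for each lock a linear functional $\varphi$ on its space. Set $\varphi(f_{\beta_e})=1$ and $\varphi(f_{1-\beta_e})=0$, and take $\varphi(g_2),\dots,\varphi(g_K)$ independent and uniform. In slot $j$, only the *active* helper type, with $b=\varphi(a_j)$, will occur. Its vector lies in $\ker\varphi$ because $\varphi(v)=1$.

Let $\Phi$ be the projection that acts on each lock by $w\mapsto\varphi(w)f_{\beta_e}$ and fixes the other basis vectors. It kills the vectors of active helpers and maps every class into the space of one set. Let $Z$ count the $x\in\Omega_\beta$ at which all $r$ coordinates of $\Phi\sigma$ vanish. A representation of $\sigma$ by $k$ classes yields $k$ sets covering the rest of $\Omega_\beta$. Hence
$$
\|\sigma\|_H\ge\tau(\beta)-Z. \tag{S2}
$$

Call a lock *open* if the rows of $T$ at its slots present in the pool have rank $K$. Its helpers then span $\ker\varphi$, which has dimension $K$. Also, $\Phi\sigma$ is a sum of one vector from each set's space in any cover of $\Omega_\beta$. Therefore
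$$
\|\sigma\|_H\le\tau(\beta)\quad\text{if all locks are open.} \tag{S3}
$$

**Step 3: What the sample reveals.** Call a lock *exposed* if $g_1$ and the vectors $a_j$ at its observed slots are linearly dependent. If it is not exposed, the observed values $\varphi(a_j)$ are independent and uniform, whatever $\beta_e$ is. Call an edge exposed if one of its locks is. We will ensure that
$$
\Pr\{\text{a given edge is exposed}\}\le1/24. \tag{S4}
$$

Exposure is increasing in the set of observed slots. Multinomial counts and sampling without replacement are negatively associated (Joag-Dev and Proschan, 1983). So $k$ given edges are all exposed with probability at most $24^{-k}$. The expected number of exposed cycles in the cubic graph is at most
$$
\sum_{k\ge\frac12\log_2m}m\,3^k\,24^{-k}=o(1).
$$

The frequency of a slot will not depend on which of its types is active. Thus the sample with the values $b$ erased has the same law for all $\beta$ and $\varphi$. Given that erased sample, the law of the values depends on $\beta$ only through the exposed edges. On a forest, both priors give independent uniform bits. The two sample distributions therefore have total variation distance $o(1)$.

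**Step 4: Choice of $T$.** Put $p_1=1-e^{-1}$ and $p_0=1-e^{-(1-\delta)}$, so that $p_1-p_0\ge\delta/3$. For a large constant $A$, set
$$
S=\lceil A\delta^{-2}\log(2/\delta)\rceil,\qquad K=\lfloor S(p_0+p_1)/2\rfloor .
$$
Let $J_0$ and $J_1$ contain each slot independently with probabilities $p_0$ and $p_1$. By Hoeffding's inequality, $|J_0|\le K-\delta S/10$ and $|J_1|\ge K+\delta S/10$, except with probability $2e^{-c\delta^2S}$.

For a uniformly random Toeplitz matrix $T$, both $Tx$ and $y^\top T$ are uniform for all nonzero $x$ and $y$. By a union bound, a fixed slot set $J$ fails to open a lock with probability at most $p^{K-|J|}$. It exposes the lock with probability at most $p^{|J|+1-K}$.

For any constant $\eta>0$, a large $A$ independent of $\delta$ therefore gives a fixed Toeplitz matrix with
$$
\Pr\{J_0\text{ exposes}\}+K\Pr\{J_1\text{ does not open}\}\le\eta. \tag{S5}
$$
Multiplying by a Toeplitz matrix reduces to multiplying by a fixed polynomial. This has linear circuits of size $O(S\log^2S)$ (Cantor and Kaltofen, 1991). Proposition 1 thus produces $O(mS\log^2S)$ types, which we call *gadget types*.

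**Step 5: The populations.** Let $B$ be a sufficiently large multiple of $C$, of order $\log S$. Give each ordinary type frequency $B/N$, each active helper type frequency $1/N$, and each inactive helper type frequency zero. We can choose an even
$$
m=\Theta\big(N/(S\log^3S)\big)\ge c\,\delta^2N/\log^4(2/\delta)
$$
so that these frequencies total at most $1/4$.

Put all gadget types in protected group 1, and fill that group to frequency $1/2$ with an isolated type. Group 0 consists of two mutually compatible types of frequency $1/4$, with no other arcs.

Fix $\beta$ and the functionals. As $N\to\infty$, the counts of any bounded collection of types converge, with their moments, to independent Poisson variables. For small $\eta$, (S5) therefore gives (S4).

Let $D$ be the least number of unmatched gadget pairs. For $x\in\Omega_\beta$, choose one type carrying each $f(x,\ell)$. For large $B$, their counts are nearly uniform modulo $p$. In the limit they are independent of each other and of the boundedly many other counts that affect these coordinates of $\Phi\sigma$. Hence $\mathbb EZ\le10m\cdot2p^{-r}\le m/500$.

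Next, add or delete pairs until the pool of gadget pairs is regular and all locks are open. The expected number of changes is $O(Be^{-cB})+o(1)$ per type. By (S5), it is at most $\eta+o(1)$ per lock. Our choices of $B$ and $\eta$ make the total at most $m/(1000L)$, and each change alters $D$ by at most $L$. Proposition 1, (S2) and (S3) give
$$
\tau(\beta)-m/500\le\mathbb ED\le\tau(\beta)+m/1000+L.
$$
By the bounded differences inequality, $D=\mathbb ED+o(N)$ with probability $1-o(1)$.

**Step 6: Conclusion.** Let $\rho$ be the largest attainable selection rate in group 1. With probability $1-o(1)$, we have $\rho\le1/2+o(1)$. The expected number of gadget pairs is the same under both priors. By (S1) and Step 5, the two priors place $\rho$, with probability $1-o(1)$, in ranges separated by $m/(40N)$.

The groups do not interact, and all but $o(N)$ pairs of group 0 can be matched. A lottery can lower either group's rate freely. Up to $o(1)$, it follows that
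$$
U=\frac{1+\rho}{2},\qquad F=\rho+\frac{l_1}{2},\qquad \mathrm{PoF}=\frac{1-l_1-\rho}{1+\rho}.
$$
On $[0,1/2]$, each is monotone in $\rho$ with slope at least $1/2$ in absolute value. A prediction with error below $m/(200N)$ would therefore identify the prior. By Step 3, its success probability averaged over the two priors is at most $1/2+o(1)$. ∎

### Proof of Proposition 3

Use Steps 1–3 above with $S=K=\lceil A/\delta\rceil$. Take $a_j=g_j$ for $j\ge2$ and $a_1=g_1-\sum_{j\ge2}g_j$. These vectors form a basis with sum $g_1$, and their circuit has size $O(K)$. A lock is exposed only if all its slots are observed.

Let $B$ be a constant allowed by Proposition 1. Include one pair of each active helper type and $B$ pairs of each ordinary type. For each $x\in\Omega$, add one more pair carrying $f(x,1)$. This pool is regular, and all locks are open. Since $p\mid B$, we have $\sigma=\sum_xf(x,1)$, so $Z=0$. Thus $\tau(\beta)\le D\le\tau(\beta)+L$.

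A lock is exposed with probability at most $(1-\delta)^K$, so (S4) holds for large $A$. The construction has $O(m/\delta)$ pairs. Take $m=\Theta(\delta N)$, complete the two groups as in Step 5, and apply Step 6.

For the converse, delete from an optimal plan every cycle containing an unobserved pair. This loses utility at most $L(N-n)$. ∎

## B. Proof of Proposition 4

Notation in this section is independent of Section A.

Let $V=\{1,\dots,N\}$. Give each set $e$ with $2\le|e|\le L$ a weight $w(e)\in[0,1]$, and put $w=0$ on singletons. Let $\mathrm{OPT}$ be the maximum weight of a fractional packing. We treat simultaneously the *matching case*, in which $L=2$ and $\mathrm{OPT}$ is the maximum weight of a matching. Fix a small $\eta>0$.

A *sample of rate $\rho$* contains each vertex independently with probability $\rho$. All samples are independent. A function on sets is *readable* if its value at $A$ can be computed from the weights inside the union of $A$ and the samples drawn so far.

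Let $P$ be a hypergraph on $V$ with edge sizes between $2$ and $L$ and degrees $d_v$. Call it *$(\alpha,C)$-sparse* if
$$
\sum_v\exp(\alpha d_v^{1/L})\le CN.
$$
Two vertices are adjacent if they share an edge. A *cluster* is a set $Y$ connected under adjacency, and $d(Y)$ is its largest degree. At most $(1+sLd_v)^s$ clusters of size at most $s$ contain $v$ and have $d(Y)=d_v$. For sparse $P$ and fixed $s$, it follows that
$$
\sum_{\text{clusters }Y,\ |Y|\le s}\exp\big(\alpha\,d(Y)^{1/L}/2\big)=O(N). \tag{S6}
$$

Write $P[Y]$ for the hypergraph on $Y$ formed by the edges contained in $Y$, and call $Y$ *connected* if $P[Y]$ is. A *block* is a connected set of size at most $L$, possibly a singleton. For prices $z(A)\in[0,1]$ on blocks, define
$$
\operatorname{val}_P(z)=\max\Big\{\sum_Az(A)x_A:\ x\ge0,\ \sum_{A\ni v}x_A\le1\text{ for all }v\Big\}.
$$
In the matching case, also impose $\sum_{A\subseteq Y,|A|=2}x_A\le(|Y|-1)/2$ for connected odd sets $Y$ with $|Y|\le\lceil1/\eta\rceil$. The same inequality follows for disconnected odd sets of these sizes, by using an odd component and the vertex constraints on the rest.

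Constants below never depend on $N$ or $w$.

### B.1. Estimating the value of given prices

**Lemma S1.** *Fix integers $k,D\ge0$, a number $q>0$, and a positive function $\omega$ that grows faster than every polynomial. There is a statistic $g$, using samples of total rate at most $q$, such that every finite family $\Lambda$ of sets of size at most $k$ satisfies*
$$
|\mathbb Eg-\mathbf1\{|\Lambda|\le D\}|\le\omega(|\Lambda|).
$$
*The statistic is bounded by a polynomial in $|\Lambda|$. It depends only on the members of $\Lambda$ inside the union of the samples, and on which samples contain their vertices.*

*Proof.* We may assume that $\omega$ is nondecreasing. Call a polynomially bounded function of $\Lambda$ *estimable* if it has such a statistic for every $q$ and $\omega$. Linear combinations and products of estimable functions are estimable, using independent samples for different factors.

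There is also a sum rule. Suppose $f_{\mathcal F}$ is estimable, uniformly over given subfamilies $\mathcal F\subseteq\Lambda$ of bounded size. Then so is $\sum_{\mathcal F}f_{\mathcal F}$. Indeed, draw another sample of rate $\rho$, and sum the statistics of the $\mathcal F$ inside it with weights $\rho^{-|\bigcup\mathcal F|}$. The error grows by only a polynomial factor.

We use induction on $k$. For $k=0$ the family is fully visible. For $k\ge1$, let $d_v$ denote degree in $\Lambda$, and put
$$
X=\sum_{\emptyset\ne e\in\Lambda}\frac1{\max_{v\in e}d_v}
=\sum_{\emptyset\ne e\in\Lambda}\ \sum_{j\ge1}\frac{\prod_{v\in e}\mathbf1\{d_v\le j\}}{j(j+1)} .
$$
Here $d_v$ is the size of the link $\{e\setminus\{v\}:v\in e\in\Lambda\}$, whose members have size at most $k-1$. Restricting to $j<j_0$ changes $X$ by at most $|\Lambda|/j_0$. Induction and the sum rule therefore show that $X$ is estimable.

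Suppose $\Lambda$ has a nonempty member, and let $\nu$ be the largest number of disjoint nonempty members. Then $1\le X\le k\nu$. The upper bound holds because some $k\nu$ vertices meet all nonempty members, and the terms at any vertex sum to at most $1$.

Let $\psi$ be the probability that a sample of rate $\rho=q/2$ contains no member, where we may assume $q<1$. Then $\psi\le e^{-aX}$ with $a=\rho^k/k$. Also, $\psi=1$ if $\Lambda$ is empty, and $\psi=0$ if $\emptyset\in\Lambda$.

Polynomials times $e^{-ax}$ are dense in $C_0[0,\infty)$, since a finite signed measure annihilating them has zero Laplace transform. So for every $\zeta>0$, some polynomial $Q$ has $Q(0)=1$ and $|Q(x)|\le\zeta e^{ax}$ for $x\ge1$. Then $\psi Q(X)$ is within $\zeta$ of $\mathbf1\{\Lambda=\emptyset\}$.

Estimate $\psi$ by its indicator, and estimate $Q(X)$ independently with the remaining rate. This shows that $\mathbf1\{\Lambda=\emptyset\}$ is estimable. Finally, apply the sum rule to
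$$
\mathbf1\{|\Lambda|\le D\}=\sum_{\mathcal F\subseteq\Lambda,\ |\mathcal F|\le D}\mathbf1\{\Lambda\setminus\mathcal F=\emptyset\}.\qquad∎
$$

**Lemma S2.** *Given $\alpha,C,q,\eta$, there is $\gamma>0$ with the following property. Suppose $P$ is $(\alpha,C)$-sparse, and $P$ and $z$ are readable. Then fresh samples of total rate at most $q$ estimate $\operatorname{val}_P(z)$ within $\eta N$, except with probability $2e^{-2\gamma N}$. The rates do not depend on $P$ or $z$.*

*Proof.* **Step 1: A local approximation.** Choose $D$ so that $V_D=\{v:d_v\le D\}$ omits at most $\eta N/4$ vertices. Restricting the program to $V_D$ changes its value by at most $\eta N/4$.

For $I\subseteq V$, take the program for $P[I]$ and replace its constraints by penalties. This gives the objective
$$
\sum_Az(A)x_A-\frac1{2\xi}\sum_{\text{constraints}}(\text{excess})_+^2,\qquad 0\le x_A\le1.
$$
Feasibility can be restored at a cost of at most the sum of the excesses. So the maximum exceeds the program's value by at most $\xi/2$ per constraint.

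For $I=V_D$ there are $O(N)$ variables and constraints, and the gradient has a bounded Lipschitz constant $\beta$. After $t$ steps from zero, projected gradient ascent with step $1/\beta$ has error $O(\beta N/t)$ (Beck and Teboulle, 2009, Theorem 3.1). Let $\Psi(I)$ be the objective value reached, using the same $\xi,\beta,t$ for all $I$. Suitable constants give
$$
|\Psi(V_D)-\operatorname{val}_P(z)|\le\eta N/2.
$$

**Step 2: Expansion over small sets.** Put $c(Y)=\sum_{I\subseteq Y}(-1)^{|Y\setminus I|}\Psi(I)$. Since $\Psi$ is additive over components, $c(Y)=0$ unless $Y$ is connected.

On subsets $I\subseteq V_D$, each term of $\Psi(I)$ depends only on the intersection of $I$ with a ball of bounded radius in $P[V_D]$. Hence there is a constant $s$ such that $c(Y)=0$ for $Y\subseteq V_D$ with $|Y|>s$. Möbius inversion gives
$$
\Psi(V_D)=\sum_{Y\text{ connected},\ |Y|\le s}c(Y)\prod_{v\in Y}\mathbf1\{d_v\le D\}.
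$$
These coefficients are bounded and readable.

**Step 3: Estimation.** Draw a sample $S_0$ of small rate $\rho$. Take $s$ independent copies $g_1,\dots,g_s$ of the statistic of Lemma S1, with small total rate and $\omega(d)=\zeta\exp(\alpha d^{1/L}/(2s))$. Writing $Y=\{v_1<v_2<\cdots\}$, use the estimate
$$
\sum_{Y\subseteq S_0\text{ connected},\ |Y|\le s}\rho^{-|Y|}c(Y)\prod_ig_i(\text{link of }v_i\text{ in }P).
$$
For $\zeta\le1$, the term for $Y$ has bias $O(\zeta\exp(\alpha d(Y)^{1/L}/2))$. By (S6), a small $\zeta$ makes the total bias at most $\eta N/4$.

Changing the membership of a vertex $u$ in one sample affects only those $Y$ that contain $u$ or a neighbor of $u$. Each term is polynomially bounded in $d(Y)$. For two such sets $Y$ and $Y'$, the set $Y\cup Y'\cup\{u\}$ is a cluster. By (S6), the squared difference bounds sum to $O(N)$. The bounded differences inequality completes the proof. ∎

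### B.2. Sampling blocks

The *tuple* of a nonempty set $e$ with $|e|\le L$ is the set of components of $P[e]$. It is *violated* by $z$ if $w(e)$ exceeds the sum of the prices of its blocks. We always keep $z(A)\ge w(A)$, so a violated tuple has at least two blocks.

For $\lambda<1$, a *$\lambda$-sample* $T$ is formed as follows. Draw samples $S_1,\dots,S_L$, where $S_a$ includes each vertex with odds $\lambda^{1/a}$. Let $T$ consist of the components of $P[S_a]$ that have size $a$, over all $a$.

For a tuple $B$, let $I_a$ be the union of its blocks of size $a$. Call $B$ *free* if, for each $a$, the sets $I_a$ and $S_a$ are disjoint and no edge of $P[I_a\cup S_a]$ meets both.

The map $(S_a)\mapsto(S_a\cup I_a)$ is a bijection from the event that $B$ is free onto the event $B\subseteq T$. It multiplies probabilities by $\lambda^{|B|}$ and changes $T$ into $T\cup B$. Thus every function $f$ satisfies
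$$
\mathbb E[\mathbf1\{B\subseteq T\}f(T)]=\lambda^{|B|}\,\mathbb E[\mathbf1\{B\text{ free}\}f(T\cup B)]. \tag{S7}
$$

Form $\operatorname{gr}(T)$ by scanning the violated tuples inside $T$ in a fixed order, accepting each one that shares no block with those already accepted. Let $\nu_z(T)$ be the largest number of block-disjoint violated tuples inside $T$. Then $|\operatorname{gr}(T)|\le\nu_z(T)\le L|\operatorname{gr}(T)|$.

Call a tuple $B$ *marked* if it is free and is contained in a member of $\operatorname{gr}(T\cup B)$. This property is readable whenever $P$ and $z$ are.

**Lemma S3.** *The expected number of marked tuples with $b$ blocks is at most $2^L\lambda^{-b}\,\mathbb E\nu_z(T)$. Every free violated tuple contains a marked tuple.*

*Proof.* Summing (S7) over $B$ gives the first statement.

For the second, let $E$ be free and violated. Some member of $\operatorname{gr}(T\cup E)$ meets $E$. Let $E'$ be the first, and put $B=E\cap E'$. All tuples accepted before $E'$ lie inside $T$. So the scan of $T\cup B$ accepts the same tuples up to and including $E'$. Since $B\subseteq E$ is free, it is marked. ∎

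### B.3. A short list of prices

**Lemma S4.** *Given $\alpha,C,\eta,\gamma$, there are constants $R$ and $\lambda_1,\dots,\lambda_R$, with $\sum_i\lambda_i^{1/L}$ as small as desired, for which the following holds. Let $P$ be readable and $(\alpha,C)$-sparse, and let $N$ be large. From one $\lambda_i$-sample for each $i$, one can build a list of entries $(z,i)$, with $z$ readable and $z\ge w$ on blocks. With probability at least $1-3\eta$:*

*(i) the list has at most $e^{\gamma N}$ entries;*

*(ii) every entry satisfies $\mathbb E\nu_z(T)\le2\eta^2\lambda_iN$ for a fresh $\lambda_i$-sample $T$;*

*(iii) some entry satisfies $\operatorname{val}_P(z)\le\mathrm{OPT}+2\eta N$.*

*Proof.* **Step 1: Construction.** Fix a small $\theta>0$ and start with $z=w$ on blocks. In round $i$, draw a $\lambda_i$-sample $T_i$. Put $(z,i)$ on the list if $\nu_z(T_i)\le\eta^2\lambda_iN$.

Then branch over all ways of *flagging* blocks of $T_i$. For each block $A$ such that $\{A\}$ is marked, let $k$ count the flagged blocks among the other blocks of its tuple in $\operatorname{gr}(T_i\cup\{A\})$. Raise $z(A)$ by $\theta^{1+k}$, truncating at $1$. All raises in a round are simultaneous, and all branches use the same samples. Every resulting $z$ is readable.

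**Step 2: Target prices.** We first find $y\ge0$ and a family $Q$ of $O(N)$ sets with two properties. First, $y(e):=\sum_{v\in e}y_v\ge w(e)$ for all $e\notin Q$. Second, the prices $h(A)=\min\{1,\max(w(A),y(A))\}$ satisfy $\operatorname{val}_P(h)\le\mathrm{OPT}+\eta N$.

In the fractional case, take an optimal dual solution $y$ and $Q=\emptyset$.

In the matching case, take an optimal solution of Edmonds' dual whose odd sets form a laminar family (Cunningham and Marsh, 1978). For each odd set larger than $\lceil1/\eta\rceil$, remove its multiplier and add half of it to each of its vertices. This preserves feasibility and costs at most $\eta\,\mathrm{OPT}$ in total. Let $Q$ consist of the pairs inside the remaining odd sets. Laminarity gives $|Q|=O(N)$, and weak duality gives the bound on $\operatorname{val}_P(h)$.

**Step 3: One good branch.** Call a block *low* if $z(A)<h(A)$. Follow the branch that always flags exactly the low blocks. Let $X_i$ and $Y_i$ be the total raises in round $i$, before truncation, of low and of other blocks respectively.

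Let $\ell(E)$ count the low blocks of a tuple $E$. By (S7), conditionally on earlier rounds,
$$
\mathbb EX_i=\frac1{\lambda_i}\mathbb E\sum_{E\in\operatorname{gr}(T_i)}\ell(E)\,\theta^{\ell(E)},\qquad
\mathbb EY_i=\frac1{\lambda_i}\mathbb E\sum_{E\in\operatorname{gr}(T_i)}(|E|-\ell(E))\,\theta^{\ell(E)+1}.
$$
A violated tuple with no low block comes from a set in $Q$, and it lies in $T_i$ with probability at most $\lambda_i^2$. Hence
$$
\mathbb EY_i\le L\theta\,\mathbb EX_i+L\lambda_i|Q|,\qquad
\mathbb E\nu_z(T_i)/\lambda_i\le L\theta^{-L}\,\mathbb EX_i+L\lambda_i|Q|. \tag{S8}
$$

Let $n_b$ be the number of blocks, which is $O(N)$ by (S6). A block receives total raises of at most $1+\theta$ while it is low, so $\sum_iX_i\le2n_b$. These raises overshoot $h$ by at most $\theta$. The final prices therefore satisfy
$$
\mathbb E\sum_A(z(A)-h(A))_+\le(1+2L)\theta n_b+L|Q|\sum_i\lambda_i .
$$

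Choose $\theta$ small, then $R$ large, and then the $\lambda_i$ small. The last bound becomes at most $\eta^2N$, and (S8) gives $\mathbb E\sum_i\nu_z(T_i)/\lambda_i\le\eta^3RN$.

By Markov's inequality, with probability at least $1-2\eta$ the total overshoot is at most $\eta N$ and this branch enters the list in some round. Prices only increase, and feasible solutions have $x_A\le1$. So (iii) follows.

**Step 4: All branches.** With probability $1-o(1)$, we have $|T_j|\le2L\lambda_j^{1/L}N$ for all $j$. Then at most $\exp(2LN\sum_{j<i}\lambda_j^{1/L})$ branches reach round $i$. This gives (i) when the rates are small.

Changing the membership of $v$ in one sample changes $\nu_z(T_i)$ by at most $1+Ld_v$. By sparsity and bounded differences, a deviation of $\eta^2\lambda_iN$ from the mean has probability at most $2e^{-c\lambda_i^2N}$ for each branch. Here $c$ does not depend on the rates. Choose $\lambda_R,\lambda_{R-1},\dots,\lambda_1$ in this order, each sufficiently small relative to the preceding one. A union bound gives (ii). ∎

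### B.4. Completion of the proof

**Step 1: The procedure.** We first estimate $\mathrm{OPT}$. Run $J$ stages, starting from the empty hypergraph $P_1$. At stage $j$, suppose $P_j$ is readable and $(\alpha_j,C_j)$-sparse for known constants.

Take $\gamma$ from Lemma S2 and build the list of Lemma S4. Estimate $\operatorname{val}_{P_j}(z)$ for all entries, using the same fresh samples. By a union bound, all estimates are accurate within $\eta N$, except with probability $o(1)$.

Choose the entry $(z,i)$ with the smallest estimate, and call that estimate $\widehat v_j$. By (iii),
$$
\widehat v_j\le\mathrm{OPT}+3\eta N. \tag{S9}
$$
Draw a fresh $\lambda_i$-sample. Let $P'$ consist of the sets $\bigcup B$ for marked tuples $B$ with at least two blocks. Lemma S3 gives $\mathbb E|P'|=O(N)$.

Next draw a *pruning sample* of small rate $\rho$. Say that a nonempty set $g$ is *hit* if some $f'\in P'$ strictly contains $g$ and has $f'\setminus g$ inside that sample. Delete every edge of $P'$ that contains a hit set. Add the surviving edges to $P_j$ to form $P_{j+1}$, which is again readable.

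After the last stage, output $\max_j\widehat v_j$.

**Step 2: Sparsity is preserved.** Suppose $v$ lies in more than $L\cdot L!\,r^L$ surviving edges, where $r\ge2$. By the sunflower lemma (Erdős and Rado, 1960), some $r$ of them have a common core $g\ni v$ and disjoint nonempty remainders. This core is not hit.

Given $P'$, there are at most $2^L|P'|$ possible cores of such sunflowers. Each escapes being hit with probability at most $(1-\rho^L)^r$. So the expected number of such vertices $v$ is $O(N)(1-\rho^L)^r$.

Summing these tails and applying Markov's inequality shows that the surviving edges form a sparse hypergraph with probability at least $1-\eta$, for suitable known constants. Its union with $P_j$ is then sparse as well.

**Step 3: Progress.** Fix an optimal packing $x^*$, taken to be a matching in the matching case. Splitting each set into its blocks gives a feasible solution for $\operatorname{val}_{P_j}(z)$. Hence $\mathrm{OPT}-\operatorname{val}_{P_j}(z)$ is at most the $x^*$-mass of the sets $e$ whose tuples are violated. By Lemma S3, each such $e$ falls into one of four cases.

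1. Its tuple is not free. The expected mass of these sets is at most $\lambda_i^{1/L}\sum_v(1+Ld_v)$, which is at most $\eta^2N$ for small rates.
2. Its tuple contains a marked single block. Their mass is at most the number of such blocks. By (ii) and Lemma S3, this has expectation at most $2^{L+1}\eta^2N$.
3. It contains a deleted edge of $P'$. It then contains a vertex of an edge of $P'$ that meets the pruning sample. The expected mass is at most $L^2\rho\,\mathbb E|P'|$, which is at most $\eta^2N$ for small $\rho$.
4. $P_{j+1}[e]$ has fewer components than $P_j[e]$. Let $m_j$ be the mass of these sets.

With probability $1-O_L(\eta)$, the first three cases have total mass at most $\eta N$. Then
$$
\widehat v_j\ge\mathrm{OPT}-2\eta N-m_j .
$$
A set $e$ can fall into the fourth case in at most $|e|$ stages. Thus $\sum_jm_j\le\sum_e|e|x^*_e\le N$, and some stage has $m_j\le N/J$. Together with (S9), this gives
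$$
\big|\max_j\widehat v_j-\mathrm{OPT}\big|\le(3\eta+1/J)N
$$
with probability $1-O_L(J\eta)-o(1)$.

Choose $J$ large and then $\eta$ small. All rates can be fixed in advance, with arbitrarily small total. For this purpose, draw the fresh sample in Step 1 for every possible $i$.

**Step 4: The observation models.** In the fixed-pool model, label the pairs by a uniformly random permutation. Samples of total rate $q/2$ use at most $qN$ labels with probability $1-o(1)$. Their holders form a uniformly random ordered subset of the pool, which the observed pairs can supply.

In the population model, we may assume $n\le N$. Complete the observed pairs to an imaginary pool of size $N$ by independent draws. Exchangeability reduces prediction for this pool to the fixed-pool model. Changing one pair changes $\mathrm{OPT}$ by at most $1$. So the imaginary and actual pools have values within $o(N)$ of each other, with probability $1-o(1)$.

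**Step 5: The region.** Take a direction $t=(t_0,(t_{ij}))$ with $\|t\|_1\le1$, and write $t(v)=t_{ij}$ for $v\in V_{ij}$. Set
$$
w(e)=\frac1L\max\Big\{0,\ \max_{c\text{ with vertex set }e}\Big(t_0u(c)+\sum_{v\in e}t(v)\Big)\Big\}\in[0,1].
$$
Then $L\cdot\mathrm{OPT}/N$ is the support function of $\mathcal R^*$ at $t$, or of $\mathcal R$ in the matching case.

Estimate it on a fine finite net of directions, dividing the sampling rate among them. Output any compact convex subset of $[0,1]^{2M+1}$ that contains zero and agrees with these estimates within their error bounds. The Hausdorff distance between compact convex sets equals the largest difference of their support functions over $\|t\|_1\le1$. This proves (a) and its counterpart in (c).

**Step 6: Fairness.** Suppose the subgroup shares exceed $\mu>0$ and the tolerances exceed $l>0$. Predict the region and the shares within $\varepsilon'$, and optimize subject to the resulting version of (1).

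A feasible point of either problem is within $\varepsilon'$ of a point in the other region. That point violates the other problem's constraints by $O(\varepsilon'/\mu^2)$. Both regions are convex and contain zero, so scaling it by $1-O(\varepsilon'/(\mu^2l))$ restores feasibility.

The two fair optima therefore differ by $O(\varepsilon'/(\mu^2l))$. When the unconstrained optimum is bounded away from zero, the price of fairness is a Lipschitz function of the two optima. Taking $\varepsilon'$ small proves (b) and completes (c). ∎
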